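# Sequential Incentive Design with a Continuum of Types Cannot Be Approximated

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal that steers a myopic agent through a Markov decision process by offering incentives rarely has a finite list of candidates for the agent's reward function. More often, it knows that the reward is linear in a few features, or that it is monotone, Lipschitz, or concave. We prove that, under each of these four assumptions, no algorithm approximates the principal's minimum worst-case cost within any constant factor, whatever its running time. For linear rewards, the result holds under every tie-breaking rule. Three unknown weights and a single random transition already exclude every factor below 4/3. We then show that two ingredients of these constructions are necessary. If the uncertainty is independent across states, the minimum cost is exactly computable and equals the cost of facing the worst type with full information. If the transitions are deterministic, the minimum cost can be approximated in polynomial space for every polytope of types, and this task is PSPACE-hard.

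## I. Introduction

Suppose that a ridesharing company (principal) pays a driver (agent) to move toward a busy district. The company knows that the driver cares about distance, congestion, and waiting time, but not how much weight each one carries. Every accepted or rejected offer reveals something about these weights. The company wants a sequence of offers that works *for all possible weights* and has the *smallest worst-case expected cost*.

Savas, Gupta, and Topcu [1] formalized this task as the behavior modification problem (BMP). They assumed finitely many agent types, proved PSPACE-hardness, and gave a polynomial-time algorithm for type sets with a dominant type. They concluded with two questions. One concerns the extraction of a manageable set of types from data. The other asks for the complexity of the BMP when the reward is known only through properties such as continuity, monotonicity, or concavity.

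It is natural to expect that such type sets can be handled by discretization. The set is compact, the type never changes, and the principal sees every state and action. We show that this expectation is false.

We prove four results. First, when the reward depends linearly on a fixed number of unknown weights, approximating the optimal cost is undecidable, and enough weights exclude any given factor. Second, no constant factor is achievable for monotone, Lipschitz, or concave rewards. Third, when the uncertainty is independent across states, stationary incentives suffice and knowing the type has no worst-case value. Fourth, deterministic transitions permit approximation in polynomial space.

**Related Work:** For a known type, the BMP is solvable by linear programming [2]. Budgeted variants are NP-hard [3], [4]. Reddi and Brunskill [5] give exact and approximate algorithms for a myopic agent whose acceptance thresholds lie in a finite set. We know of no earlier result that rules out approximation altogether in these models.

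Approximation is undecidable for undiscounted partially observable Markov decision processes (MDPs) [6]. There, the hidden state changes randomly for an unbounded time. For a static hidden parameter, the closest results point the other way. Values can be approximated for finitely many environments [7]. For discounted robust MDPs with a polytope of transition functions, Suilen and Pérez [8] prove that the exact threshold problem is undecidable but that the value can be approximated to any precision. In our instances the hidden parameter is static and the number of random transitions along a path is bounded, yet approximation is impossible.

Our proofs borrow several ideas. Counter machines were encoded by unary predicates over linear arithmetic in [9], [10]. The new difficulty here is to obtain exact arithmetic from constraints that tolerate errors. The use of contractible loops comes from distributed computing [11], [12]. The third result combines robust dynamic programming [13] with potential-based rewards [14]. The fourth uses bounded tree size to save space, as in [15], and its hardness proof is in the style of [16].

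## II. Preliminaries

**Notation:** All input numbers are rational and written in binary. Distances are measured in the maximum norm.

### A. Markov decision processes

**Definition 1:** An *MDP* $\mathcal M=(S,s_1,\mathcal A,\mathcal P)$ has a finite state set $S$, an initial state $s_1$, finite action sets $\mathcal A(s)$, and transition probabilities $\mathcal P_{s,a,s'}$. It is *deterministic* if all these probabilities are 0 or 1.

A *history* is a sequence $h=(s_1,a_1,\dots,s_t)$. A *policy* assigns an available action to each history.

### B. Incentive sequences

**Definition 2:** An *incentive sequence* $\gamma$ assigns an offer $\gamma(h,a)\ge0$ to each history and action. It is *stationary* if the offer depends on $h$ only through the last state.

As in [1], offers are not randomized. A history therefore determines all past offers.

### C. Reachability

Fix a set $B\subseteq S$ of absorbing target states. A policy is *feasible* if it reaches $B$ with the largest probability that any policy attains.

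## III. Problem Statement

The agent has a fixed private type $\theta$ in a nonempty polytope $\Theta\subset\mathbb R^d$, given by linear inequalities. Its rewards $\mathcal R_\theta(s,a)$ are known affine functions of $\theta$. A *response* of $\theta$ to $\gamma$ is a policy $\pi$ such that, for every history $h$ with last state $s$,
$$\pi(h)\in\arg\max_{a\in\mathcal A(s)}\big[\mathcal R_\theta(s,a)+\gamma(h,a)\big].$$
The principal pays the offer for the action taken. Let $\operatorname{cost}(\gamma,\pi)$ be the expected total payment if $\pi$ is feasible, and $\infty$ otherwise.

**Problem 1 (BMP with a continuum of types):** Given $\mathcal M$, $B$, $\Theta$, and the rewards, compute or approximate
$$V^+:=\inf_\gamma\ \sup_{\theta\in\Theta}\ \sup_{\pi\text{ response of }\theta}\operatorname{cost}(\gamma,\pi).$$

**Remark 1:** The inner supremum expresses the convention of [1] that ties are broken against the principal. Replacing it by an infimum gives the value $V^-$ for ties broken in the principal's favor. Every tie-breaking rule gives a value in $[V^-,V^+]$.

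**Remark 2:** Both values are finite, since large offers force any chosen stationary policy on all types. The difficulty lies entirely in the cost.

**Definition 3:** In a *shape-constrained* instance, the states are distinct rational points on a line. In each state $s$, one action has an unknown reward $f(s)$ between given bounds, and all other rewards are known. The instance is *monotone*, *Lipschitz*, or *concave* if $\Theta$ consists of all such $f$ that are nondecreasing, 1-Lipschitz, or concave, respectively.

## IV. Summary of the Results

Table I lists the type sets and transition structures that we consider.

**Table I.** The BMP with a continuum of types.

| Type set | Transitions | Optimal cost | Result |
|---|---|---|---|
| $[-1,1]^3$ | One random transition | No computable factor below $4/3$ | Theorem 1 |
| $[-1,1]^d$ | Stochastic | No computable constant factor | Theorem 1 |
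| Monotone, Lipschitz, or concave | Stochastic | No computable constant factor | Theorem 2 |
| Independent across states | Stochastic | Exactly computable | Theorem 3 |
| Any polytope | Deterministic | Approximation is PSPACE-complete | Theorem 4 |

Comparing the third and fourth rows shows the effect of structural knowledge. With pointwise bounds alone, the optimal cost is computable. Once the principal also knows that the reward is monotone, the optimal cost cannot even be approximated.

## V. Complexity of Behavior Modification

### A. Rewards with unknown weights

**Theorem 1:** For every $\rho\ge1$ there is a dimension $d$ such that no algorithm, given $N\in\mathbb N$ and an instance with $\Theta=[-1,1]^d$, distinguishes
$$V^+\le N\qquad\text{from}\qquad V^->\rho N.$$
This holds for MDPs whose only cycles are deterministic self-loops. If $\rho<4/3$, it holds with $d=3$ and with all transitions after the first one deterministic.

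The proof is in Appendix A. A random transition sends the agent into one of several branches. In each branch, rising offers reveal one linear function of the type as accurately as the principal wishes, and the principal must then announce a label. A third coordinate of the type, still hidden at that time, selects a consistency test on these labels. The expected cost counts how many branches contribute to a forbidden combination.

The tests tolerate errors, so they cannot express exact arithmetic directly. We construct constraints that must fail somewhere, although the failure can be confined to an arbitrarily small region. The principal is required to mark that region. The marked points supply an origin and a unit of length with which a counter machine is simulated.

### B. Monotone, Lipschitz, and concave rewards

**Theorem 2:** For every $\rho\ge1$ and each class in Definition 3, no algorithm distinguishes instances with $V^+\le N$ from instances with $V^+>\rho N$.

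The proof, in Appendix B, is a reduction from the word problem for groups. A cheap incentive sequence exists precisely when a given loop in a simplicial complex is contractible. Unlike Theorem 1, this result uses the tie-breaking convention of [1].

### C. Consequences for discretization

**Corollary 1:** Let $\rho>1$. Even for MDPs whose only cycles are deterministic self-loops, no algorithm computes either of the following.

1. A number $T$ such that some incentive sequence of worst-case cost at most $\rho V^+$ brings the agent to $B$ within $T$ stages, whenever such a number exists.
2. A finite set $\Theta'\subset\Theta$ of rational types whose optimal cost is at least $V^+/\rho$.

Thus no effective procedure reduces a continuum of types to a finite subset with a guarantee on the optimal cost. The proof is in Appendix C.

## VI. A Sufficient Condition for Exact Solvability

Call $\Theta$ *rectangular* if $\Theta=\prod_s\Theta_s$, where the component $\theta_s\in\Theta_s$ is the vector of rewards at $s$. Interval bounds on the rewards give such a set. It need not contain a dominant type in the sense of [1].

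**Theorem 3:** If $\Theta$ is rectangular, then $V^+=V^-$, and this value is the maximum over $\theta\in\Theta$ of the optimal cost when $\theta$ is known. Stationary incentive sequences approach it arbitrarily closely. It is exactly computable, and deciding whether it is at least $N$ is in NP.

The proof is in Appendix C. The principal offers the agent almost the entire expected decrease of a potential function. It then does not need to know which of the paid actions the agent will prefer.

## VII. An Algorithm for Deterministic Transitions

**Theorem 4:** For deterministic MDPs, $V^+$ can be computed to additive error $\epsilon\in(0,1]$ in space polynomial in the sizes of the instance and of $\epsilon$. Distinguishing $V^+=0$ from $V^+\ge1$ is PSPACE-hard, even when $\Theta$ is a cube.

The proof is in Appendix D. Its main step bounds the number of stages that the principal needs, which Corollary 1 shows to be impossible in general. When an offer removes only a thin slice of the remaining types, we thicken the slice and treat it by induction on the dimension.

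## VIII. Conclusions and Future Directions

For each structural property named in [1], with continuity taken in its Lipschitz form, the optimal cost of behavior modification cannot be approximated. The same holds for linear rewards under any tie-breaking rule. Approximation becomes possible if either the random transitions or the coupling between states is removed.

We have not determined whether approximation is possible with one or two unknown weights, or whether Theorem 2 holds for $V^-$. Our lower bounds also leave open the variant in which the principal randomizes its offers.

## Appendix A

This appendix proves Theorem 1. We use the fact that halting is undecidable for two-counter machines started with zero counters [17].

### A. Labeling systems

Let $Q=[-1,1]^2$, with coordinates $(x,y)$.

**Definition 4:** A *labeling system* has $m$ *observers*, each with a finite set of labels, and finitely many *clauses*. A clause $C$ consists of a closed, possibly degenerate, rational rectangle $I_C\subseteq Q$ and a forbidden combination of labels for exactly $k$ of the observers.

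A *cover* for an observer is a finite family of labeled closed cells with union $Q$. Given one cover per observer, $C$ is *realized* at a point if every observer of $C$ has a cell that contains the point and carries the label named by $C$. The covers form a *robust solution with margin $\kappa$* if no clause $C$ is realized within distance $\kappa$ of $I_C$.

In this appendix, observer $i$ sees a linear form $g_i(x,y)$, and its cells are consecutive strips $t_{j-1}\le g_i\le t_j$. Call a function *right-constant* if each $t$ in its domain has an interval $[t,t+h)$ on which it is constant. A *weak solution* gives each observer a right-constant labeling $\lambda_i$ of the interior of $g_i(Q)$, such that the labels $\lambda_i(g_i(p))$ avoid the combination of each clause $C$ at every $p\in I_C\cap\operatorname{int}Q$.

**Lemma 1:** From a two-counter machine one can compute a labeling system with $m=10$, $k=4$, and the forms
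$$x,\qquad y,\qquad y-ax\quad(a=1,2,3,5,10,15,16,32).$$
If the machine halts, the system has a robust solution with margin $1/200$. Otherwise it has no weak solution.

**Proof:** We use finite-valued *variables*, each a function of one form. An observer's label is the tuple of all variables of its form. Each *rule* below involves at most four forms, so it can be written as a list of clauses with $k=4$. A rule applies on all of $Q$ unless a range is stated. For a robust solution, it suffices to give step functions with finitely many jumps that satisfy the rules, on the enlarged ranges, for every choice of one-sided limits. Put $\tau=1/100$.

*Step 1: Rules that must fail somewhere.* The system $\mathcal D$ has Boolean variables $\sigma_x(x)$, $\sigma_y(y)$, and $\sigma_a(y-ax)$ for $a\in\{1,2,16,32\}$. It also has variables $\alpha(x),\beta(y)\in\mathbb Z_8$. Its rules are:

- (D1) $\sigma_x=1$ for $x\ge\tau$ and $\sigma_x=0$ for $x\le-\tau$, and likewise for $\sigma_y$.
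- (D2) If $\sigma_x\ne\sigma_y$, then $\sigma_a=\sigma_y$ (one rule for each $a$).
- (D3) If $\sigma_1=1$ and $\sigma_2=0$, then $\beta-\alpha\in\{-1,0,1,2\}$.
- (D4) If $\sigma_{16}=1$ and $\sigma_{32}=0$, then $\beta-\alpha\in\{3,4,5,6\}$.

We claim that $\mathcal D$ has no weak solution. Suppose it has one. Let $x_0=\inf\{x:\sigma_x(x)=1\}$ and $y_0=\inf\{y:\sigma_y(y)=1\}$. Both lie in $[-\tau,\tau]$, and right-constancy gives $\sigma_x(x_0)=\sigma_y(y_0)=1$. Apply (D2) at $(x_0-t,y_0)$ and $(x_0,y_0-t)$ for small $t>0$. This shows that $\sigma_a$ is 1 just above $y_0-ax_0$ and 0 just below it.

For small $t>0$, the premise of (D3) therefore holds at $(x_0+t,y_0+3t/2)$, and that of (D4) holds at $(x_0+t,y_0+24t)$. At both points, $\beta-\alpha=\beta(y_0)-\alpha(x_0)$. The two permitted sets are disjoint modulo 8, a contradiction.

On the other hand, for every $\delta>0$, the rules can be satisfied robustly with margin $\tau/2$ at all points with $\max(|x|,|y|)\ge\delta$. Let each $\sigma$ indicate that its form is nonnegative, and put
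$$\alpha(t)=\beta(t)=\lfloor\log_2\max(t,\delta/64)\rfloor\bmod 8.$$
Rule (D1) is clear. If $x\le0\le y$ and $(x,y)\ne(0,0)$, then $y-ax>0$. Together with the symmetric case, this gives (D2).

The premises of (D3) and (D4) imply $x\le y\le2x$ and $16x\le y\le32x$, respectively. In both cases $y\ge\delta$ and $x\ge\delta/32$. Before reduction modulo 8, $\beta-\alpha$ is then within 1 of $\log_2(y/x)$, even at jumps. This gives both rules. By translation, the exceptional square can also be centered at $(0,u)$ for any $0<u<\tau/2$.

*Step 2: The rules of the machine.* Encode counters $c_1,c_2$ at time $t$ by $n=2^{c_1}3^{c_2}5^t$. The run starts at $(q_0,1)$. For a nonhalting state $q$, a step has the form $(q,n)\mapsto(q',an/b)$. Here $q'$, $a\in\{5,10,15\}$, and $b\in\{1,2,3\}$ depend only on $q$ and $j=n\bmod6$. The integer $n$ strictly increases.

Introduce the following Boolean variables, where $j\in\mathbb Z_6$:

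- $X$, $N_j$, and $F_q$, of the form $x$;
- $Y$, $Y'$, $H_j$, and $G_{q,j}$, of the form $y$;
- $U$, of the form $y-x$;
- $Z_a$, of the form $y-ax$, for $a\in\{1,2,3,5,10,15\}$.

For each of $X,Y,Y'$, add a separate copy of $\mathcal D$ whose rules are required *only where that variable is false*. Add the following rules.

- (R1) Each of $X,Y,Y',F_q$ is false when its argument has absolute value at least $\tau$.
- (R2) $X\wedge Y\Rightarrow Z_a$, and $X\wedge Y'\Rightarrow U$.
- (R3) $X\Rightarrow N_0$; $\;N_j\wedge U\Rightarrow H_j$; $\;H_j\wedge Z_1\Rightarrow N_{j+1}$; and $\neg(N_0\wedge N_1)$.
- (R4) $Y'\wedge Z_1\Rightarrow F_{q_0}$.
- (R5) For each nonhalting $q$ and each $j$, with the corresponding $q',a,b$: $\;F_q\wedge N_j\wedge Z_a\Rightarrow G_{q,j}$, and $G_{q,j}\wedge Z_b\Rightarrow F_{q'}$.

*Step 3: A weak solution implies halting.* By Step 1, each of $X,Y,Y'$ is true somewhere. Choose $o_1,o_2,u$ such that $X(o_1)$, $Y(o_2)$, and $Y'(o_2+u)$ hold. By (R1), $|o_1|,|o_2|<\tau$ and $|u|<2\tau$. By (R2), $Z_a(o_2-ao_1)$ and $U(o_2-o_1+u)$ hold.

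Write $\langle r,s\rangle$ for the point $(o_1+ru,o_2+su)$. Applying (R3) at $\langle n,n+1\rangle$ and $\langle n+1,n+1\rangle$ gives, by induction, $N_{n\bmod6}(o_1+nu)$ for all $n\ge0$ with $|nu|<2\tau$. The cases $n=0,1$ show that $u\ne0$.

We claim that $F_q(o_1+nu)$ holds for every configuration $(q,n)$ of the run. For the first configuration, apply (R4) at $\langle1,1\rangle$. If the claim holds for $(q,n)$, then (R1) gives $|nu|<2\tau$. The points $\langle n,an\rangle$ and $\langle an/b,an\rangle$ thus have coordinates below $31\tau<1$ in absolute value. Applying (R5) at these points proves the claim for the next configuration.

Hence $n<2\tau/|u|$ throughout the run. Since $n$ increases, the machine halts.

*Step 4: Halting implies a robust solution.* Choose $u>0$ with $nu<\tau/4$ throughout the run, and let $n^*=\lceil2/u\rceil$. Put $e_n=100^{n+1}\delta$, with $\delta>0$ so small that $e_{n^*}<u/100$. Write $J(n,e)=[nu-e,nu+e]$. Make the variables true on the following sets:
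$$X=Y=J(0,\delta),\quad Y'=J(1,\delta),\quad Z_a=J(0,20\delta),\quad U=J(1,20\delta),$$
$$N_j=\bigcup J(n,e_n),\qquad H_j=\bigcup J(n+1,2e_n),$$
$$F_q=\bigcup J(n,e_n),\qquad G_{q,j}=\bigcup J(an,20e_n).$$
The unions for $N_j$ and $H_j$ range over $0\le n\le n^*$ with $n\equiv j$. The union for $F_q$ ranges over the configurations $(q,n)$ of the run, and that for $G_{q,j}$ over those with $n\equiv j$.

For the copies of $\mathcal D$, use Step 1 with center $(0,0)$ for $X$ and $Y$, and center $(0,u)$ for $Y'$. Rule (R1) holds with margin $\tau/2$. The intervals $J(n,e_n)$ are disjoint. Hence $N_0\cap N_1=\emptyset$, and $F_q\wedge N_j$ selects a configuration with $n\equiv j$.

It remains to check that the closed sets in each premise force the interior of the set in the conclusion.

- For (R2), the error is at most $16\delta<20\delta$.
- For (R3), we have $\delta<e_0$, $\;e_n+20\delta<2e_n$, and $2e_n+20\delta<e_{n+1}$. In the last case, $y\le1$ ensures $n+1\le n^*$.
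- For (R4), we have $21\delta<e_1$.
- For (R5), we have $15e_n+20\delta<20e_n$ and $20e_n+20\delta<e_{n+1}\le e_{an/b}$. $\square$

### B. From labeling systems to incentives

**Proof of Theorem 1:** Take the system of Lemma 1. All its forms satisfy $|g_i|\le33$ on $Q$. We use three kinds of states, all with deterministic transitions.

- An *auction* for $g$ has a self-loop with reward $g(\theta)+34$ and an exit with reward 0. Suppose the principal offers $t_1+34<t_2+34<\cdots$ for leaving. If the agent leaves at the $j$th offer, then $t_{j-1}\le g(\theta)\le t_j$. Thus $g$ can be located in any finite partition at cost at most 68.
- A *switch* for $g$ has $n$ exits, the $j$th with reward $jg(\theta)/n$. An offer of 34 forces any chosen exit.
- A *gate* for an affine function $h$ has a self-loop with reward $h(\theta)$ and an exit with reward 0. Passing it costs at least $h(\theta)$. If $h(\theta)\le0$, any positive offer suffices.

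Assign distinct rationals $z_C\in(-1,1)$ to the clauses. Choose $0<\kappa\le1/200$ so that they are more than $2\kappa$ apart, and let $B_C=I_C\times\{z_C\}$. Let $\Lambda$ be a large integer, fixed at the end.

The box $B_C$ is defined by six inequalities $\pm\xi\le c$ with $\xi\in\{x,y,z\}$. For each of them, form a *corridor* of $\lceil4\Lambda/\kappa\rceil$ consecutive gates for
$$h=c+\kappa/2-(\pm\xi).$$
A type within distance $\kappa/4$ of $B_C$ must be paid at least $\Lambda$ in each of these corridors. Suppose instead that the type is farther than $\kappa$ from $B_C$, and that each coordinate is known to lie in an interval of length $\kappa/2$. Then the principal can name a corridor in which $h\le0$.

*Construction.* The MDP $\mathcal M_0$ is a gate for $h\equiv\Lambda$ followed by the target. The MDP $\mathcal M_\ell$ has parameters $(x,y,z)\in[-1,1]^3$ and contains $m$ copies of $\mathcal M_{\ell-1}$, each with its own further parameters. Its initial state moves to one of $m$ branches uniformly at random.

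Branch $i$ starts with an auction for $g_i$. Next comes a switch for $g_i$ whose exits are the labels of observer $i$. Each label leads to its own *check*.

The check consists of auctions for $x$, $y$, and $z$, followed by one segment for each clause $C$ that names this label for observer $i$. The segment is a switch for $x$ with seven exits. One exit enters the $i$th copy of $\mathcal M_{\ell-1}$. The other six lead through the corridors of $C$ to the next segment. The check ends at the target.

The target can be reached with probability 1, and all cycles are deterministic self-loops.

*The machine halts.* In branch $i$, the principal locates $g_i$ in a cell of the robust solution and selects that cell's label. It then locates $x,y,z$ in intervals of length $\kappa/2$. At each segment it uses a corridor in which $h\le0$ is known, paying 1 in total there. If there is none, it enters the copy and proceeds recursively.

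At most one box $B_C$ is within distance $\kappa$ of $(x,y,z)$. A branch enters its copy only if there is such a box and the branch selected the label named by $C$. By robustness, at most $k-1$ branches do so, however ties are broken. Payments outside the copies are bounded by a computable constant $c_0$ that does not depend on $\Lambda$. Induction gives
$$V^+\le\left(\frac{k-1}{m}\right)^\ell\Lambda+c_0\ell+1.\tag{1}$$

*The machine does not halt.* We show by induction that for every $\gamma$ there is a type all of whose responses cost at least $(k/m)^\ell\Lambda$. This is clear for $\ell=0$.

Consider the first auction of branch $i$. In its $n$th round, let $t_n+34$ be the offer for leaving minus the offer for waiting. If $\sup_nt_n<\max_Qg_i$, some type waits forever and we are done.

Otherwise, every $v$ in the interior of $g_i(Q)$ has a first $n$ with $t_n>v$, and this $n$ is a right-constant function of $v$. Let $\lambda_i(v)$ be the largest optimal exit of the switch when $g_i=v$ and the agent left the auction in round $n$. The slopes of the exit rewards increase with the index, so $\lambda_i$ is right-constant.

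Since no weak solution exists, these labelings take the combination of some clause $C$ at some $p\in I_C\cap\operatorname{int}Q$. All ten forms increase in directions near $(1,100)$. By right-constancy, the same combination occurs on open sets arbitrarily close to $p$.

There are countably many histories. At each auction, switch, or gate outside the copies, two actions tie only on a plane in $(x,y,z)$-space. We can therefore choose $(x,y,z)$ within distance $\kappa/4$ of $B_C$, with the combination of $C$, and off all these planes.

In each of the $k$ branches named by $C$, the play outside the copy is now uniquely determined and selects the label named by $C$. It then stays in a self-loop forever, or crosses a corridor of $C$ at cost at least $\Lambda$, or enters the copy after a fixed history. In the last case, apply the induction hypothesis to the continuation of $\gamma$ to choose that copy's parameters. Different copies have disjoint parameters, so these choices are compatible.

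Each of the $k$ branches thus has conditional cost at least $(k/m)^{\ell-1}\Lambda$. This completes the induction and shows that
$$V^-\ge(k/m)^\ell\Lambda.\tag{2}$$

Finally, fix $\ell\ge1$ with $(4/3)^\ell>\rho$, and let $N$ be the right side of (1), rounded up. For large $\Lambda$, the right side of (2) exceeds $\rho N$. The dimension is $d=(10^\ell-1)/3$. If $\rho<4/3$, take $\ell=1$. $\square$

## Appendix B

This appendix proves Theorem 2. By the Novikov–Boone theorem, some finitely presented group $G$ has an undecidable word problem [18, Ch. 12]. We use labeling systems with $m=k=2$ in which both observers see $(x,y)$.

**Lemma 2:** From a word in the generators of $G$ one can compute such a system and a margin $\kappa>0$ with the following properties. If the word is trivial, there is a robust solution whose cells form a rectangular grid. Otherwise, every pair of covers realizes some clause $C$ at a point of $I_C$.

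**Proof:** Fix a finite simplicial complex $\mathcal K$ with fundamental group $G$. Subdivide it until every closed edge path of length at most six lies in an open vertex star of the original complex. Every such path is then contractible.

The word gives a closed edge path. List its vertices cyclically as $v_1,\dots,v_n$, repeating each at least twice in succession, with $n\ge8$ divisible by 4. Cut $\partial Q$ into equal segments $E_t=[p_{t-1},p_t]$, with the corners among the $p_t$.

The labels are the vertices of $\mathcal K$. Everywhere, the two observers' labels must be equal or adjacent. On $E_t$, the first observer's label must be $v_{t-1}$ or $v_t$. Put $\kappa=1/n$.

Suppose the word is trivial. The closed $\kappa$-neighborhoods $O_t$ of the $E_t$ in $Q$ form a collar of $\partial Q$, and only consecutive ones meet. Map $O_t\cap O_{t+1}$ to $v_t$, and extend continuously so that $O_t$ maps into the edge $[v_{t-1},v_t]$. The loop is contractible, so this map extends to a continuous $F:Q\to\mathcal K$.

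On a fine grid, $F$ maps each cell into the open star of some vertex. Let both observers label the cell by that vertex. All labels at a point $p$ are then vertices of the smallest simplex containing $F(p)$. Both rules hold with margin $\kappa$.

Conversely, suppose two covers realize no clause on its rectangle. By compactness there is $\delta>0$ such that, whenever some cells of the first cover all meet one set of diameter below $\delta$, they have a common point. Their labels are equal or adjacent to a label of the second observer at that point. They are therefore at distance at most two from each other in the graph of $\mathcal K$.

Triangulate $Q$ with mesh below $\delta$ and with all $p_t$ as vertices. Map each vertex to the label of a cell of the first cover containing it, and each edge to a shortest path. The boundary of each triangle maps to a closed path of length at most six, so the map extends to $Q$. It sends $E_t$ into $[v_{t-1},v_t]$. Because of the repetitions, it sends $p_t$ to $v_t$. The loop is therefore contractible. $\square$

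**Proof of Theorem 2:** Shape constraints give inequalities between the rewards of different states, so we first replace shared parameters by ordered families.

Each uncertain state $s$ has its own unknown $\xi_s$ and a known weight $w_s\in[1,2]$. It belongs to a linearly ordered *family*, and $|\xi_s|$ is at most the family's *radius*. Let $\Theta_=$ consist of the types for which $\xi$ is constant on every family. Let $\Theta_\le$ consist of those for which it is nondecreasing on every family. We prove the gap for arbitrary weights and every type set with
$$\Theta_=\subseteq\Theta\subseteq\Theta_\le.\tag{3}$$

*Construction.* We modify the states of Appendix A. All rewards not mentioned are zero, including those at switches.

- An auction has reward $w_s(\xi_s+2)$ for waiting.
- A gate "$\xi\le c$" has reward $w_s(\xi_s-c)$ for its self-loop.
- A gate "$\xi\ge c$" has reward $w_s(\xi_s-c)$ for its exit.
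- A *filter* has an action leading to the target, with reward $w_s\xi_s$, and an action that continues.

In each family, the gates "$\xi\le c$" come first, then the auctions and filters, and then the gates "$\xi\ge c$".

Keep $\mathcal M_0$ as before. The MDP $\mathcal M_\ell$ has families $x,y,z$ of radius 1 and families $b_1,b_2$ of radius $2\Lambda$. It contains two copies of $\mathcal M_{\ell-1}$ with their own families.

A fair coin selects branch $i\in\{1,2\}$, which starts with a filter of family $b_i$. Both filters continue to the *same* auction for $x$, then to an auction for $y$, and then to a switch with two exits. Exit $i$ leads through a gate "$b_i\le0$" to a switch over the labels of observer $i$.

Each label leads to a check as in Appendix A, built from the clauses of Lemma 2 with $\kappa$ decreased if necessary. The only change is that its three auctions are replaced by two auctions of family $z$, called *low* and *high*. In this family, every low auction precedes every high auction.

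*The word is trivial.* Let the type lie in $\Theta_\le$, and let $(x,y)$ denote its values at the two shared auctions. The principal offers nothing at the filters. If the agent continues in branch $i$, then the gate "$b_i\le0$" can be passed with any positive offer.

The principal locates $(x,y)$ in the grid of the robust solution, refined to mesh at most $\kappa/2$. It selects exit $i$ and the label of the cell, and it locates the low and high values to within $\kappa/2$. By the order of the families, an upper bound learned at an auction applies to the gates "$\xi\le c$", and a lower bound applies to the gates "$\xi\ge c$".

Hence the principal has to enter the copy at the segment of $C$ only if $(x,y)$ is within distance $\kappa$ of $I_C$, the low value is at least $z_C-\kappa$, and the high value is at most $z_C+\kappa$. Suppose both branches enter, at clauses $C$ and $C'$. Each low value is at most each high value, so $|z_C-z_{C'}|\le2\kappa$ and $C=C'$. This contradicts robustness. As in (1),
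$$V^+\le2^{-\ell}\Lambda+c_0\ell+1,$$
where $c_0$ does not depend on $\Lambda$.

*The word is nontrivial.* We show by induction that for every $\gamma$, some type in $\Theta_=$ has a response of cost at least $\Lambda$. The case $\ell=0$ is clear. Suppose that $\gamma$ violates the claim on $\mathcal M_\ell$.

Set $b_1=b_2=-2\Lambda$. The agent continues at both filters, since leaving one requires a payment of at least $2\Lambda$ with probability $1/2$. In branch $i$ it never takes the other exit $i'$. Otherwise, changing $b_{i'}$ to $2\Lambda$ would preserve the play up to that exit and make the next gate cost at least $2\Lambda$.

Each shared auction ends within a bounded number of rounds, since otherwise a type with value 1 could wait forever. Each branch thus has finitely many possible histories through these auctions. Each of them is consistent with a closed rectangle of values $(x,y)$.

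Extend each such history by optimal actions until a label is selected. This happens after finitely many stages, because the cost is finite, and the extension does not depend on $(x,y)$. We obtain one cover for each observer.

By Lemma 2, some clause $C$ is realized at a point $(x,y)\in I_C$. Set $z=z_C$, and take a response that selects the label named by $C$ in each branch. Each branch then fails to reach the target, pays at least $\Lambda$ in a corridor, or enters its copy. In the last case the induction hypothesis supplies values and a response for that copy. The total cost is at least $\Lambda$, a contradiction.

Taking $2^\ell>\rho$ and then $\Lambda$ large gives the required gap.

*The three classes.* Place the families on the line as consecutive blocks, each in its own order. Treat every other state as a block of radius 0. Adding a known constant to all rewards of a state does not change any response. We may therefore write the unknown reward as $f(s)=c(s)+w_s\xi_s$ for any known function $c$. The pointwise bounds express the radii. Put $D=8\Lambda$.

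- *Monotone.* Take $w_s=1$. Let $c$ be constant on each block and increase by $D$ between blocks. Then $\Theta=\Theta_\le$.
- *Lipschitz.* Take $w_s=1$ and space the states $D$ apart. Let $c$ decrease by $D$ at each step inside a block and stay unchanged between blocks. Inside a block, the constraint on an increment $\Delta\xi$ is $|\Delta\xi-D|\le D$, which is equivalent to $\Delta\xi\ge0$. Between blocks it always holds. Thus $\Theta=\Theta_\le$.
- *Concave.* Let the weights decrease strictly along each family. End each block with an extra unreachable state at which $f=c$, and place $s$ at distance $w_s$ to its left. Let $c$ be concave and affine on each block, with sufficiently large drops in slope at both ends of each block. Every type in $\Theta_=$ is then concave. Conversely, the chord of $f-c$ from $s$ to the extra state has slope $-\xi_s$. Concavity makes these slopes nonincreasing, so $\Theta\subseteq\Theta_\le$.

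In all three cases (3) holds. $\square$

## Appendix C

**Proof of Corollary 1:** For a fixed number $T$ of stages there are finitely many histories and policies. Statements about the cost of incentive sequences that reach $B$ within $T$ stages are therefore expressible in the first-order theory of the reals, which is decidable [19]. An algorithm for item 1 would let us test whether such a sequence has cost at most $\rho N$. This would separate the two cases of Theorem 1. (The number $T$ exists on those instances, because $V^+>0$ and, by compactness, every sequence of finite cost reaches $B$ in bounded time.)

For item 2, consider a finite type set $\Theta'$ and a sequence of finite cost. Its tree of possible histories, stopped at $B$, is finite. If all types consistent with a history may take a self-loop there, delete that round and use the continuation after the loop. This raises no type's worst-case cost.

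After all such deletions, each self-loop eliminates a type, so $|S|+|\Theta'|$ stages suffice. We can thus decide whether the optimal cost for $\Theta'$ is at most $N$. This again would separate the two cases. $\square$

**Proof of Theorem 3:** Let $S_r$ be the set of states outside $B$ from which $B$ is reachable. Call an action *safe* if it preserves the maximum reachability probability in expectation. A policy is feasible exactly when, almost surely, it uses only safe actions in $S_r$ and eventually leaves $S_r$.

For $r\in\Theta_s$, put $\phi_r(a)=\max_{a'}r(a')-r(a)$. For a function $J$ that vanishes outside $S_r$, write $\mathcal PJ(s,a)=\sum_{s'}\mathcal P_{s,a,s'}J(s')$. For $\epsilon>0$, consider the equation
$$J(s)=\max_{r\in\Theta_s}\ \min_{a\text{ safe}}\big[\phi_r(a)+\epsilon+\mathcal PJ(s,a)\big],\qquad s\in S_r.\tag{4}$$
The iterates of the right side, started from zero, increase. They are bounded by a constant times the expected exit time of a stationary policy that is feasible from every state. Their limit $J_\epsilon$ solves (4) and decreases to some $J_0$ as $\epsilon\downarrow0$.

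For safe actions in $S_r$, offer
$$\gamma(s,a)=\max\{0,\ J_\epsilon(s)-\mathcal PJ_\epsilon(s,a)-\epsilon/2\},$$
and offer nothing elsewhere. By (4), every $r\in\Theta_s$ has a safe action with $\gamma(s,a)\ge\phi_r(a)+\epsilon/2$. Every optimal action therefore carries a positive offer and is safe.

At each stage in $S_r$, the expected decrease of $J_\epsilon$ equals the payment plus $\epsilon/2$. So every response leaves $S_r$ in finite expected time and costs at most $J_\epsilon(s_1)$. Hence $V^+\le J_0(s_1)$.

By rectangularity, the maximizers in (4) form a type. Let $\theta$ be a limit point of these types as $\epsilon\downarrow0$. Then $J=J_0$ satisfies
$$J(s)\le\phi_{\theta_s}(a)+\mathcal PJ(s,a)\qquad\text{for all }s\in S_r\text{ and safe }a.\tag{5}$$
Type $\theta$ takes action $a$ only when paid at least $\phi_{\theta_s}(a)$. Summing (5) along a feasible response shows that its cost is at least $J(s_1)$, even if $\theta$ is known and ties are favorable. This proves all the stated equalities.

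The same summation applies to any pair $(\theta,J)$ satisfying (5). The value is thus the maximum of $J(s_1)$ over these pairs. Once a maximizing action $a'$ in $\phi_{\theta_s}$ is chosen for every state, this is a linear program. Enumerating the choices computes the value, and guessing them gives membership in NP. $\square$

## Appendix D

This appendix proves Theorem 4. We assume that $B$ is reachable, since otherwise $V^+=0$.

### A. Cells and plans

Let $g_1,\dots,g_n$ list all differences $\mathcal R_\theta(s,a')-\mathcal R_\theta(s,a)$ as functions of $\theta$. Let $W\ge1$ bound their absolute values on $\Theta$. A *cell* is now a nonempty set
$$K(b)=\{\theta\in\Theta:g_i(\theta)\le b_i\text{ for all }i\}.$$
We write $b+\delta$ for the vector with entries $b_i+\delta$.

Hoffman's error bound, in the form of [20, Theorem 10.5], gives an integer $L\ge1$ that is computable in polynomial time and has the following property. If $K(b)\ne\emptyset$, $\delta\ge0$, and $\theta\in K(b+\delta)$, then
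$$\text{some }\theta'\in K(b)\text{ satisfies }|g_i(\theta)-g_i(\theta')|\le L\delta\text{ for all }i.\tag{6}$$

For a state $s$, a cell $K$, and a vector $p$ of offers, let $K_a$ be the set of types in $K$ for which $a$ is optimal. Call $a$ *used* if $K_a\ne\emptyset$. A *plan* for $(s,K)$ is a finite tree. If $s\in B$, it is a leaf. Otherwise it specifies $p$ and, for each used $a$, a plan for the successor state and the cell $K_a$. Its cost is the largest total payment along a branch. A plan also works for any subcell, at no greater cost.

The value $V^+$ is the infimum of the costs of plans for $(s_1,\Theta)$. Indeed, if an incentive sequence generated an infinite tree, that tree would have an infinite branch. The nested compact cells on this branch would contain a type with a response that never reaches $B$.

A plan is *pruned* if, at every node, no proper subfamily of the children's cells covers the parent's cell. To prune a plan, work down from the root, choose a minimal covering subfamily, and add the same positive amount to its offers. The retained cells do not change, and the other actions become unused. The added amount can be arbitrarily small.

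In a pruned plan, the reward difference of two distinct used actions is nonconstant on $K$. Each child contains a nonempty relatively open subset of $K$, namely the complement of the other children. So the children have the dimension of $K$ and disjoint relative interiors.

**Lemma 3:** Suppose $(s,K(b))$ has a plan of depth at most $T$ and cost $c$, and let $\delta>0$. Then every cell contained in $K(b+\delta)$ has a plan from $s$ of depth at most $T$ and cost at most $c+(L+2)T\delta$ whose offers are multiples of $\delta$.

**Proof:** Let $p$ be the offers at the root and $U$ the set of used actions. Offer $\delta\lceil p_a/\delta\rceil+(L+1)\delta$ for $a\in U$, and zero otherwise.

Let $\theta\in K(b+\delta)$, and take $\theta'$ from (6). Some action in $U$ is optimal for $\theta'$ under $p$. Under the new offers, $\theta$ strictly prefers this action to every action outside $U$.

Each old child is a cell $K(b^a)$, obtained from $K(b)$ by adding the constraints
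$$\mathcal R_\theta(s,a')-\mathcal R_\theta(s,a)\le p_a-p_{a'},\qquad a'\in U.$$
The new offers change these right sides by at most $\delta$. The new child is therefore contained in $K(b^a+\delta)$, with the same $\delta$. Induction on $T$ completes the proof. $\square$

**Lemma 4:** Let $0<\eta\le1$ and $T_j=|S|\,\lceil16|S|nWL/\eta\rceil^j$. Suppose $\dim K\le j$ and $(s,K)$ has a plan of cost less than $c$. Then it has a plan of depth at most $T_j$ and cost less than $c+j\eta$.

**Proof:** Prune the plan, keeping its cost below $c$. It begins with a path of nodes that have one child, along which the cell stays $K$. After cycles are deleted, this path has fewer than $|S|$ stages. If it ends in $B$, we are done. This is always the case when $j=0$.

Otherwise it ends at a node with offers $p$ and a set $U$ of at least two used actions. Let $c'$ be $c$ minus the payments made so far, and write $\mathcal R_\theta(a)$ for the rewards at this node. Define
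$$\Delta=\frac{\eta}{(2L+5)T_{j-1}},\qquad\Phi(K)=\sum_i\max_Kg_i\in[-nW,nW],$$
$$D(a,a')=\max_{\theta\in K}\big[\mathcal R_\theta(a')+p_{a'}-\mathcal R_\theta(a)-p_a\big]\ge0\qquad(a,a'\in U).$$
Then $\Phi(K_a)\le\Phi(K)-\max_{a'}D(a,a')$.

*Case 1: Every $a\in U$ has some $a'$ with $D(a,a')\ge\Delta$.* Keep the offers. In each child, $\Phi$ has dropped by at least $\Delta$. Restart the procedure there with the bound $c'-p_a$.

*Case 2: Some $a\in U$ has $D(a,a')<\Delta$ for all $a'\in U$.* Raise the offers on $U\setminus\{a\}$ by $\Delta$. Actions outside $U$ remain unused. The new cell of $a$, if nonempty, lies in $K_a$, and its potential $\Phi$ is at most $\Phi(K)-\Delta$. Its offer has not changed, so we again restart with the bound $c'-p_a$.

Now let $a'\in U\setminus\{a\}$. Put $g=\mathcal R_\theta(a')-\mathcal R_\theta(a)$ and $t=p_a-p_{a'}$. Then $t\le g<t+\Delta$ on the old cell $K_{a'}$, and $t-\Delta\le g<t+\Delta$ on the new one. Comparisons of $a'$ with the other actions of $U$ are unchanged.

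Choose $\theta_0\in K_{a'}$ and let $F=K_{a'}\cap\{g=g(\theta_0)\}$. Since $g$ is nonconstant on $K$, we have $\dim F\le j-1$. Write $F=K(b)$ using the constraints of $K$, the unchanged comparisons, and $\pm g\le\pm g(\theta_0)$. The new cell of $a'$ then lies in $K(b+2\Delta)$.

The subcell $F$ inherits a plan of cost less than $c'-p_{a'}$. Apply the induction hypothesis to it, and then Lemma 3. This gives a plan of depth at most $T_{j-1}$ for the new cell. Including the raised offer, the additional cost is at most
$$(j-1)\eta+2(L+2)T_{j-1}\Delta+\Delta\le j\eta.$$

Along any branch this additional cost occurs at most once, and there are at most $2nW/\Delta$ restarts. The depth is at most $|S|(2nW/\Delta+1)+T_{j-1}\le T_j$. $\square$

### B. The algorithm and the lower bound

**Proof of Theorem 4:** Set $\eta=\epsilon/(4d)$, $T=T_d$, and $\delta=\epsilon/(4(L+3)T)$. These numbers have polynomial bit length.

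Start with a plan of cost less than $V^+ +\epsilon/4$. Apply Lemma 4, then Lemma 3, and then prune using increments of $\delta$. Set all unused offers to zero. The result is a pruned plan of depth at most $T$ and cost less than $V^+ +\epsilon$, whose offers are multiples of $\delta$. Since $V^+\le|S|(W+1)$, its offers and cells have descriptions of polynomial size.

The cells at its leaves have the dimension of $\Theta$ and disjoint relative interiors. They are cut out by hyperplanes $g_i=t$, where $t\in[-W,W]$ is a multiple of $\delta$. The number of leaves is therefore at most the number of regions of this arrangement, which is at most
$$H=\big(n(2W/\delta+1)+1\big)^d.$$
Note that $\log H$ is polynomial in the input size.

The following nondeterministic procedure verifies a plan under a given budget. It stores a state, a cell, the remaining budget, and the remaining number of stages. It accepts at $B$ and rejects if either resource is exceeded. Otherwise it guesses the offers and finds the used actions by linear programming. It verifies all children but one by recursive calls, and then moves to the last child without a call.

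If the last child is always one with the most leaves, each call at least halves the number of leaves. Recursion depth $\log_2H$ then suffices, so the procedure runs in polynomial space. By Savitch's theorem, we can find in polynomial space the least multiple of $\delta$ that is accepted as a budget. This number lies in $[V^+,V^+ +\epsilon]$.

For hardness, take a quantified Boolean formula in conjunctive normal form. Each literal $l$ has a parameter $\theta_l\in[-1,1]$, and each universal variable has one further parameter in $[-1,1]$.

The MDP visits the variables in order. Each variable has a state with one action for each of its two literals. At an existential variable both rewards are zero. At a universal variable, one reward is its parameter and the other is zero. Choosing $l$ leads to a state from which the agent either moves to the target, with reward $\theta_l$, or continues, with reward zero.

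The clauses follow. Each offers a zero-reward choice among its literals. Literal $l$ leads through a gate for $h=\theta_l$ to the next clause, and the last clause leads to the target.

If the formula is true, the principal follows a winning strategy for the existential variables. An agent that reaches the clauses has revealed $\theta_l\le0$ for every chosen literal. Each clause contains such a literal. Arbitrarily small offers therefore suffice, and $V^+=0$.

If the formula is false, fix any incentive sequence and construct a type along the play. At each universal variable, set its parameter to $\pm1$ according to a winning universal strategy. Set $\theta_l=-1$ for each chosen literal. Unless it is paid at least 1, the agent follows this strategy and reaches the clauses. Set $\theta_l=1$ for all remaining literals. Some clause contains only these literals, and passing it costs at least 1. Hence $V^+\ge1$. $\square$
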